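# Making sparse predictions with a Sinkhorn divergence: under a positive definite kernel, iPiano converges linearly for all but finitely many regularization parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Ecoto and Chambaz forecast rare binary outcomes by minimizing a Sinkhorn divergence under an $\ell^1$ penalty or an $\ell^1$ constraint. They prove that the full-batch iPiano algorithm converges to a critical point, and that the smallest squared residual among the first $k$ iterations is $O(1/k)$.

We obtain a geometric rate. Call the regularization parameter $\gamma$ admissible if the Gibbs kernel matrix of the unlabelled covariates is positive definite. For distinct points of a Euclidean space, every $\gamma$ is admissible. For every data set, every sparsity parameter $\tau$ and all but finitely many admissible $\gamma$, full-batch iPiano with the usual step sizes converges linearly from every starting point. The number of exceptions is bounded in terms of the sample sizes. If $\tau$ also avoids an explicit finite set that depends only on the sample sizes, then the 0-predictions are identified after finitely many iterations. In the constrained version, this last statement requires the constraint to be active at the limit.

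The proof relies on Ax's transcendence theorem. A simple example shows that neither admissibility nor the exceptional values can be omitted.

**Keywords.** Ax's theorem, finite identification, Kurdyka-Łojasiewicz inequality, o-minimal structures, proximal algorithm, Sinkhorn divergence

## 1 Introduction

By a sparse prediction we mean a vector of estimated probabilities, many of which are exactly zero. Nguyen et al. (2024) need such vectors to forecast which French cities will ask the government to declare a natural disaster after a drought. They attach unknown labels $\theta\in[0,1]^N$ to $N$ new covariates, and choose $\theta$ so that the resulting sample is close, in Sinkhorn divergence, to $M$ labelled observations. An $\ell^1$ term favors zeros. The problem is nonconvex and nonsmooth, and they solve it with the iPiano algorithm of Ochs et al. (2014).

Their main theoretical result (Section 4.2 and Appendix A therein) is that the iterates converge to a critical point. Moreover, the smallest squared step and the smallest squared proximal residual among the first $k$ iterations are $O(1/k)$. This gives no rate for the distance to the limit. Nor does it say whether the zeros of the limit are ever reached.

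General theory answers both questions conditionally. The rate of a proximal method is governed by a Łojasiewicz exponent (Attouch and Bolte, 2009), and iPiano converges linearly when that exponent is $1/2$ (Li and Pong, 2018; Johnstone and Moulin, 2016). Liang et al. (2016) prove finite identification and local linear convergence for inertial methods, assuming strict complementarity and a second-order condition at the limit. For semialgebraic problems, conditions of this kind hold after a generic linear perturbation of the criterion (Drusvyatskiy et al., 2016). Such a perturbation has $N$ free parameters and changes the problem. To our knowledge, no earlier result verifies these conditions for the criterion of Nguyen et al. with given data.

Our main contribution is to verify them for every data set whose Gibbs kernel matrix is positive definite, however symmetric or otherwise special. Only finitely many values of the two scalar tuning parameters are excluded. In the constrained version, strict complementarity is obtained at the critical points where the constraint is active.

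Our main tool is a theorem of Ax (1971). We owe to recent work on Gaussian mixtures the idea of using it to rule out analytic arcs of critical points. Okuno (2026) attributes this idea to Wang (2026); see also Améndola and Rodriguez (2026). Those works establish finiteness, and Theorem 2(i) below adapts their strategy. To reach nondegeneracy, we let the regularization parameter vary along the arc. To reach strict complementarity, we show that an algebraic coincidence which persists along an arc must survive when the regularization is sent to zero with the costs frozen. In that limit the coincidences can be listed.

Section 2 recalls what we need from optimal transport. Section 3 states the results. Section 4 works out an example that shows why they carry restrictions, and Section 5 discusses what remains open. The proofs of the two theorems are in Appendix A.

## 2 A few facts from optimal transport theory

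Write $[\![d]\!]:=\{1,\dots,d\}$. Exponentials, logarithms and real powers of arrays are taken entrywise, and $\odot$ is the entrywise product.

For $R,R'\ge2$, let $\Pi_{R,R'}$ be the polytope of nonnegative $R\times R'$ matrices with row sums $1/R$ and column sums $1/R'$. With $E(P):=-\sum_{r,r'}P_{r,r'}\log P_{r,r'}$, define, for $\gamma>0$ and $C\in\mathbb R^{R\times R'}$,

$$\mathcal W_\gamma(C):=\min_{P\in\Pi_{R,R'}}\{\langle P,C\rangle-\gamma E(P)\}.\tag{1}$$

We use two classical facts (Peyré and Cuturi, 2019, Sections 4.1 and 4.2).

- **(OT1)** For every matrix $K$ with positive entries, $\Pi_{R,R'}$ contains exactly one matrix of the form $\operatorname{diag}(a)K\operatorname{diag}(b)$ with positive vectors $a,b$. We denote it by $\mathsf P(K)$. The unique minimizer in (1) is $\mathsf P(e^{-C/\gamma})$.
- **(OT2)** As $\gamma\to0$, $\mathsf P(e^{-C/\gamma})$ converges to the maximizer of $E$ on the face of $\Pi_{R,R'}$ where $\langle\cdot,C\rangle$ is minimal.

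We call the unique maximizer of $E$ on a nonempty face the *center* of that face. The whole polytope counts as a face.

## 3 Making sparse predictions at a geometric rate

### 3.1 The optimization problem

Let $M,N\ge2$. The data are $(x_m,y_m)\in\mathcal X\times\{0,1\}$ for $m\in[\![M]\!]$ and $x'_n\in\mathcal X$ for $n\in[\![N]\!]$. The dissimilarity $\operatorname{dis}$ on $\mathcal X$ is symmetric and vanishes on the diagonal. For $\theta\in\mathbb R^N$, set

$$C(\theta)_{m,n}:=\operatorname{dis}(x_m,x'_n)^2+(y_m-\theta_n)^2,\qquad C'(\theta)_{n,n'}:=\operatorname{dis}(x'_n,x'_{n'})^2+(\theta_n-\theta_{n'})^2.$$

Up to an additive constant, the Sinkhorn divergence between the two labelled samples is

$$f_\gamma(\theta):=\mathcal W_\gamma(C(\theta))-\tfrac12\mathcal W_\gamma(C'(\theta)).$$

Nguyen et al. (2024) consider the problem

$$\min_{\theta\in\mathbb R^N}F(\theta),\qquad F:=f_\gamma+g_\tau,\tag{2}$$

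where $\tau>0$ and $g_\tau$ takes one of two forms:

- in the *penalized* case, $g_\tau(\theta):=\tau\|\theta\|_1+\mathbf I\{\theta\in[0,1]^N\}$;
- in the *constrained* case, $g_\tau(\theta):=\mathbf I\{\|\theta\|_1\le\tau\}+\mathbf I\{\theta\in[0,1]^N\}$.

Here $\mathbf I\{\cdot\}$ is $0$ when its argument holds and $+\infty$ otherwise. The domain $\Theta$ of $g_\tau$ is a polytope.

Let $P:=\mathsf P(e^{-C(\theta)/\gamma})$ and $Q:=\mathsf P(e^{-C'(\theta)/\gamma})$. The matrix $Q$ is symmetric by the uniqueness in (OT1). Danskin's theorem gives (Nguyen et al., 2024, equation (8))

$$\nabla f_\gamma(\theta)=2Q\theta-2P^\top y.\tag{3}$$

A point $\theta$ is *critical* if $0\in\partial F(\theta)=\nabla f_\gamma(\theta)+\partial g_\tau(\theta)$.

**Admissible parameters.** We say that $\gamma$ is *admissible* if the matrix

$$G_\gamma:=\big(e^{-\operatorname{dis}(x'_n,x'_{n'})^2/\gamma}\big)_{n,n'\in[\![N]\!]}$$

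is positive definite. This is the finite-sample form of the kernel assumption under which Feydy et al. (2019) prove that the Sinkhorn divergence is nonnegative and definite. By considering $2\times2$ minors, one sees that it forces

$$\delta:=\min_{n\ne n'}\operatorname{dis}(x'_n,x'_{n'})>0.$$

Conversely, suppose that $\delta>0$. Nguyen et al. use two dissimilarities: a weighted Euclidean distance, and $\operatorname{dis}(x,x')^2=100\,\big|\|x\|_2-\|x'\|_2\big|$. For both, every $\gamma>0$ is admissible, because the Gaussian and Laplace kernels have positive Fourier transforms. For an arbitrary dissimilarity, every $\gamma\le\delta^2/\log N$ is admissible, by strict diagonal dominance.

### 3.2 On solving (2)

From arbitrary $\theta^{-1},\theta^0\in\mathbb R^N$, iPiano computes

$$\theta^{k+1}=\operatorname{Prox}_{\alpha g_\tau}\big(\theta^k-\alpha\nabla f_\gamma(\theta^k)+\beta(\theta^k-\theta^{k-1})\big),\tag{4}$$

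where $\operatorname{Prox}_{\alpha g_\tau}(z)$ is the minimizer of $\frac12\|\cdot-z\|_2^2+\alpha g_\tau$. We impose the usual condition

$$0\le\beta<1,\qquad 0<\alpha<2(1-\beta)/L,\tag{5}$$

where $L>0$ is a Lipschitz constant of $\nabla f_\gamma$ on $\Theta$. By Lemma 1 in Section A.1, one can always take $L=2(1+1/\gamma)/N$. The proximal residual is $r(\theta):=\theta-\operatorname{Prox}_{\alpha g_\tau}(\theta-\alpha\nabla f_\gamma(\theta))$.

Two more definitions are needed. In the constrained case, we call $\theta\in\Theta$ *tight* if $\|\theta\|_1=\tau$. In the penalized case, every $\theta\in\Theta$ is called tight. Finally, let $\mathcal T_{M,N}$ be the set of all numbers

$$\frac{2p_i}{N}\qquad\text{and}\qquad j+\sum_{n\in I}(p_n-p_i),\tag{6}$$

where $i\in I\subset[\![N]\!]$, $j\in\{0,\dots,N\}$ and $p=N\bar P^\top z$, with $z\in\{0,1\}^M$ and $\bar P$ the center of a face of $\Pi_{M,N}$. This set is finite, depends only on $(M,N)$, and contains $0,1,\dots,N$.

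**Theorem 1.** *Fix the data, the dissimilarity, $\tau>0$ and either form of $g_\tau$. There is a finite set $\mathcal E\subset(0,\infty)$, whose cardinality is bounded by a function of $(M,N)$ alone, such that the following holds for every sequence (4) satisfying (5).*

*(i) For every $\gamma>0$, the sequence converges to a critical point $\theta^\star$, and for some $\kappa>0$,*

$$\|\theta^k-\theta^\star\|_2=O(k^{-\kappa}),\qquad\min_{0\le j\le k}\big\{\|\theta^{j+1}-\theta^j\|_2^2+\|r(\theta^j)\|_2^2\big\}=O(k^{-2-2\kappa}).$$

*(ii) If $\gamma$ is admissible and $\gamma\notin\mathcal E$, then there is $\varrho\in(0,1)$, independent of the starting points, such that*

$$\|\theta^k-\theta^\star\|_2+\|r(\theta^k)\|_2=O(\varrho^k).$$

*(iii) If, in addition to the assumptions of (ii), $\tau\notin\mathcal T_{M,N}$ and $\theta^\star$ is tight, then for all large $k$,*

$$\{n:\theta^k_n=0\}=\{n:\theta^\star_n=0\}\qquad\text{and}\qquad\{n:\theta^k_n=1\}=\{n:\theta^\star_n=1\}.$$

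Part (i) already improves both $O(1/k)$ bounds of Nguyen et al. without admissibility. It is a routine consequence of the analyticity of $f_\gamma$, and the substance of the theorem lies in (ii) and (iii). The numbers $\kappa$ and $\varrho$ depend on the problem and on $(\alpha,\beta)$. The implied constants may also depend on the starting points.

### 3.3 On the critical points of (2)

Since $\Theta$ is a polytope, $\theta\in\Theta$ is critical if and only if there is a *multiplier* $\lambda$ such that, for all $n$,

$$\partial_nf_\gamma(\theta)+\lambda\ \begin{cases}\ge0&\text{if }\theta_n=0,\\=0&\text{if }0<\theta_n<1,\\\le0&\text{if }\theta_n=1.\end{cases}\tag{7}$$

In the penalized case, $\lambda=\tau$. In the constrained case, $\lambda\ge0$ and $\lambda(\tau-\|\theta\|_1)=0$. We call $\theta$ *strictly complementary* if the inequalities in (7) are strict for every multiplier.

For $I\subset[\![N]\!]$, let $\mathbb R^I$ be the space of vectors supported in $I$. Let $\mathcal V$ be the finite family of all nonzero spaces of the form $\mathbb R^I$ or $\mathbb R^I\cap\mathbf 1^\perp$. It contains the direction space of every face of $\Theta$ other than a vertex. We call $\theta$ *nondegenerate* if the quadratic form $\nabla^2f_\gamma(\theta)$ is nondegenerate on every $V\in\mathcal V$.

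**Theorem 2.** *Fix the data, the dissimilarity, $\tau>0$ and either form of $g_\tau$.*

*(i) For every admissible $\gamma$, the function $F$ has finitely many critical points.*

*(ii) For all but finitely many admissible $\gamma$, every critical point is nondegenerate.*

*(iii) If $\tau\notin\mathcal T_{M,N}$, then for all but finitely many admissible $\gamma$, every tight critical point is strictly complementary.*

*The number of points in (i) and the numbers of exceptions in (ii) and (iii) are bounded by a function of $(M,N)$ alone.*

The set $\mathcal E$ of Theorem 1 consists of the exceptions in (ii) and, when $\tau\notin\mathcal T_{M,N}$, those in (iii).

The idea of the proof is as follows. By (3), a critical point solves a quadratic program whose coefficients are algebraic functions of the two Gibbs kernels. Admissibility makes that program strictly convex, so the critical point is itself an algebraic function of the kernels. If the Hessian is degenerate, then $\gamma$ is such a function too, and therefore so are the logarithms of the kernels. Ax's theorem shows that this cannot happen along an arc.

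## 4 A simple example, showing why the restrictions are there

Take $M=N=2$ and $\mathcal X=\mathbb R$ with its usual distance, with $x_1=x_2$ and $|x'_1-x'_2|=\delta\ge0$. Write

$$\sigma:=\tfrac12(\theta_1+\theta_2),\qquad\omega:=\theta_1-\theta_2,\qquad\bar y:=\tfrac12(y_1+y_2),\qquad\eta:=|y_1-y_2|.$$

The polytope $\Pi_{2,2}$ is a segment. Minimizing along it gives

$$\mathcal W_\gamma(C)=\tfrac14\sum_{r,r'}C_{r,r'}-\gamma\log4-\gamma\log\cosh\frac{C_{1,1}+C_{2,2}-C_{1,2}-C_{2,1}}{4\gamma}.$$

Hence $f_\gamma(\theta)=(\sigma-\bar y)^2+h(\omega)+\text{constant}$, where

$$h'(\omega)=\frac\omega2\tanh\frac{\delta^2+\omega^2}{2\gamma}-\frac\eta2\tanh\frac{\eta\omega}{2\gamma}.\tag{8}$$

In this section, $\theta^{-1}=\theta^0$ and (5) holds with $L=1+1/\gamma$.

**Linear convergence can fail.** Consider the penalized case with $0<\tau<\bar y$, in either of two situations.

- Let $y=(0,1)$, $\delta^2=\log3$ and $\gamma=1$, which is admissible. Then (8) gives $h'(\omega)=\frac5{24}\omega^3+O(\omega^5)$.
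- Let $y=(1,1)$ and $\delta=0$, so that no $\gamma$ is admissible. Then $h'(\omega)=\omega^3/(4\gamma)+O(\omega^5)$ for every $\gamma>0$.

In both situations, $\|\theta^k-\theta^\star\|_2$ has exact order $k^{-1/2}$ for a nonempty open set of starting points. Thus neither $\mathcal E$ nor admissibility can be omitted from Theorem 1(ii).

To prove this, put $\sigma^\star:=\bar y-\tau\in(0,1)$. As long as the box constraint does not intervene, (4) reads

$$\begin{aligned}\sigma_{k+1}-\sigma^\star&=(1+\beta-\alpha)(\sigma_k-\sigma^\star)-\beta(\sigma_{k-1}-\sigma^\star),\\ \omega_k-\omega_{k+1}&=2\alpha h'(\omega_k)+\beta(\omega_{k-1}-\omega_k).\end{aligned}$$

The first recursion is exponentially stable, since $0\le\beta<1$ and $0<\alpha<2$.

For the second, choose $c_1,c_2>0$ such that $c_1\omega^3\le2\alpha h'(\omega)\le c_2\omega^3$ for small $\omega\ge0$. Set $A:=2c_2/(1-\beta)$ and $A':=\beta A+c_2<A$. Take $\omega_0>0$ small, so that in particular $A'\le A(1-A'\omega_0^2)^3$. Suppose that $0<\omega_k\le\omega_0$ and $0\le\omega_{k-1}-\omega_k\le A\omega_k^3$, as is the case for $k=0$. Then

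$$c_1\omega_k^3\le\omega_k-\omega_{k+1}\le A'\omega_k^3\le A\omega_{k+1}^3,$$

so the same properties hold at $k+1$. It follows that $\omega_{k+1}^{-2}-\omega_k^{-2}$ stays between two positive constants. If $\omega_0$ and $|\sigma_0-\sigma^\star|$ are small enough, the iterates remain in $(0,1)^2$, and the claim follows.

**Finite identification can fail.** Let $\delta>0$, $\beta=0$, $\alpha<1$ and $\theta^0=(\sigma_0,\sigma_0)$ with $\sigma_0>0$ small. Take either the penalized case with $y=(0,1)$ and $\tau=1/2\in\mathcal T_{2,2}$, or the constrained case with $y=(0,0)$. For every $\gamma$, we get $\theta^k=(1-\alpha)^k\theta^0$, which tends to $0$ without reaching it. In the second case the limit is not tight. So neither of the two extra assumptions in Theorem 1(iii) can be omitted.

**The limit can be a saddle point.** Take the penalized case with $y=(0,1)$, $\delta=1$, $\beta=0$, $\alpha=3/2$, and any $(\gamma,\tau)$ close to $(4,1/4)$. Every $\theta^0$ close to $(1,1)$ is sent to $\theta^1=(0,0)$. From then on $\omega_k=0$, and $\sigma_k\to1/2-\tau$. This limit is a saddle point, because $2h''(0)=\tanh\frac1{2\gamma}-\frac1{2\gamma}<0$. Hence "critical point" cannot be replaced by "local minimizer" in Theorem 1, even for almost all parameters and starting points.

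## 5 Discussion

For the two dissimilarities used by Nguyen et al. (2024), our results apply to every data set in which the dissimilarity separates the unlabelled covariates. Outside finitely many values of $\gamma$, their $O(1/k)$ guarantee for the best iterate becomes a geometric guarantee for the last iterate. Under the further assumptions of Theorem 1(iii), the list of cities that receive a 0-prediction eventually stops changing and equals that of the limit.

Three questions remain open. First, the argument does not locate $\mathcal E$, and it gives no numerical bound on $\varrho$ or on the identification time. Second, we do not know whether admissibility can be weakened to $\delta>0$ for an arbitrary dissimilarity. Third, like the theorem of Nguyen et al., ours concerns the exact full-batch iteration (4). The mini-batch variant used in their experiments is not covered.

## A Appendix: proving Theorems 1 and 2

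Section A.1 computes the Hessian of $f_\gamma$, and Section A.2 contains the transcendence argument. Theorem 2 is proved in Section A.3 and Theorem 1 in Section A.4.

We freely use the Tarski-Seidenberg theorem: a set or function defined by a first-order formula from semialgebraic ones is semialgebraic.

### A.1 The function $f_\gamma$ is analytic and its Hessian is explicit

Differentiating the Sinkhorn equations is a standard technique (see, for instance, Luise et al., 2018; Carlier et al., 2022), and stability bounds of order $1/\gamma$ are known for entropic maps (Divol et al., 2024). What matters here is the way in which $\gamma$ enters the Hessian.

**Lemma 1.** *The map $\mathsf P$ is semialgebraic and analytic on $(0,\infty)^{R\times R'}$, and $f_\gamma$ is analytic on $\mathbb R^N$. There is a semialgebraic map $B$ with values in the symmetric matrices, which does not depend on $\gamma$, such that*

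$$\nabla^2f_\gamma(\theta)=2Q+\gamma^{-1}B(P,Q,\theta)\tag{9}$$

*with $P,Q$ as in (3). On $[0,1]^N$, the operator norm of this matrix is at most $2(1+1/\gamma)/N$.*

*Proof.* The map $\mathsf P$ is semialgebraic by (OT1). Let $\mathcal A$ be the space of matrices of the form $(a_r+b_{r'})_{r,r'}$. For a matrix $P$ with positive entries, put

$$\langle Z,Z'\rangle_P:=\sum_{r,r'}P_{r,r'}Z_{r,r'}Z'_{r,r'}.$$

Let $\mathcal R_P$ be the projector onto the orthogonal complement of $\mathcal A$ for this inner product. It depends semialgebraically on $P$.

By (OT1), $\mathsf P(K)=K\odot e^Z$, where $Z\in\mathcal A$ is the unique solution of

$$\big\langle K\odot e^Z-\tfrac1{RR'}\mathbf 1\mathbf 1^\top,\,Z'\big\rangle=0\qquad\text{for all }Z'\in\mathcal A.$$

The derivative of this system with respect to $Z$ is the nondegenerate form $\langle\cdot,\cdot\rangle_{\mathsf P(K)}$ on $\mathcal A$. By the analytic implicit function theorem, $\mathsf P$ is analytic. So are $\mathcal W_\gamma$ and $f_\gamma$.

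Now let $\log K$ move with velocity $H$. Then $P=\mathsf P(K)$ has velocity $\dot P=P\odot(H+\dot Z)$ with $\dot Z\in\mathcal A$. Differentiating the system shows that $H+\dot Z$ is $\langle\cdot,\cdot\rangle_P$-orthogonal to $\mathcal A$. Therefore $\dot P=P\odot\mathcal R_PH$.

When $\theta$ moves with velocity $v$, the velocities of $-C(\theta)/\gamma$ and $-C'(\theta)/\gamma$ are, modulo $\mathcal A$, equal to $\frac2\gamma yv^\top$ and $\frac2\gamma(\theta v^\top+v\theta^\top)$. Differentiating (3) and using the symmetry of $\dot Q$ gives

$$v^\top\nabla^2f_\gamma(\theta)v=2v^\top Qv+\langle\dot Q,\theta v^\top+v\theta^\top\rangle-2\langle\dot P,yv^\top\rangle.$$

This is (9), with

$$v^\top B(P,Q,\theta)v:=2\|\mathcal R_Q(\theta v^\top+v\theta^\top)\|_Q^2-4\|\mathcal R_P(yv^\top)\|_P^2.$$

Replacing $\theta$ by $\theta-\frac12\mathbf 1$ and $y$ by $y-\frac12\mathbf 1$ does not change the two projections. For $\theta\in[0,1]^N$, the two squared norms are thus at most $\|v\|_2^2/N$ and $\|v\|_2^2/(4N)$ respectively. Hence $|v^\top Bv|\le2\|v\|_2^2/N$. Finally, $NQ$ is doubly stochastic, so $|v^\top Qv|\le\|v\|_2^2/N$. □

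### A.2 Algebraic coincidences among Gibbs kernels are rare

#### A.2.1 Preliminaries

**On definable sets.** Here "definable" means definable, with real parameters, in the field of real numbers with the exponential function. This structure is o-minimal (Wilkie, 1996). We use two of its properties.

- **(D1)** A definable set is a finite union of connected real analytic submanifolds (van den Dries and Miller, 1994). In particular, if it is infinite, then it contains a nonconstant analytic arc.
- **(D2)** In a definable family of sets, the members that are finite have bounded cardinality (van den Dries, 1998, Chapter 3).

**On transcendence.** We need the following case of Ax's theorem.

**Theorem 3** (Ax, 1971, Theorem 3)**.** *Let $\mathcal M$ be a field of characteristic zero with a derivation $\partial$, whose field of constants is $\mathcal C$. Let $d\ge1$, and let $u_1,\dots,u_d\in\mathcal M$ and $K_1,\dots,K_d\in\mathcal M\setminus\{0\}$ satisfy $\partial K_l=K_l\,\partial u_l$ for every $l$. If $u_1,\dots,u_d$ are linearly independent over $\mathbb Q$ modulo $\mathcal C$, then $\mathcal C(u_1,\dots,u_d,K_1,\dots,K_d)$ has transcendence degree at least $d+1$ over $\mathcal C$.*

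#### A.2.2 Two finiteness statements

**Lemma 2.** *Let $\Omega\subset(0,\infty)^D$ and $w:\Omega\to\mathbb R^D$ be semialgebraic, and set*

$$\mathcal Z:=\{(\gamma,K)\in(0,\infty)\times\Omega:\ K=e^{-w(K)/\gamma}\}.$$

*(a) If $\psi:\Omega\to\mathbb R$ is semialgebraic, then only finitely many $(\gamma,K)\in\mathcal Z$ satisfy $\gamma=\psi(K)$.*

*(b) If $\varphi:(0,\infty)^D\to\mathbb R$ is semialgebraic and analytic, then only finitely many $(\gamma,K)\in\mathcal Z$ satisfy both $\varphi(K)=0$ and $\varphi(K^t)\ne0$ for some $t>0$.*

*Proof.* Both sets are definable. Suppose that one of them is infinite. By (D1), it contains a nonconstant analytic arc $s\mapsto(\gamma(s),K(s))$, defined on an open interval.

Let $\mathcal M$ be the field of fractions of the ring of real analytic functions on that interval. We equip it with the derivation $d/ds$, whose field of constants is $\mathbb R$. We view $\gamma$, $K_j$ and $u_j:=\log K_j$ as elements of $\mathcal M$. Let $\mathcal K$ be the subfield of elements of $\mathcal M$ that are algebraic over $\mathbb R(K_1,\dots,K_D)$. We proceed in three steps.

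- *If $\chi:\Omega\to\mathbb R$ is semialgebraic and $s\mapsto\chi(K(s))$ is analytic, then this function belongs to $\mathcal K$.*

  Proof: The graph of $\chi$ is described by sign conditions on finitely many polynomials $S_i(K,Y)$. For each $K\in\Omega$, some $S_i(K,\cdot)$ is a nonzero polynomial that vanishes at $\chi(K)$. Otherwise all the signs would be constant for $Y$ near $\chi(K)$, and the graph would contain a vertical segment. One index $i$ has this property at $K(s)$ for uncountably many $s$. By analyticity, $S_i(K(s),\chi(K(s)))$ vanishes identically. Moreover, at least one coefficient of $S_i(K(s),\cdot)$ is a nonzero element of $\mathcal M$. This is the required algebraic relation.

  In particular, the analytic functions $w_j:=w_j(K(\cdot))=-\gamma u_j$ belong to $\mathcal K$.

- *The element $\gamma$ does not belong to $\mathcal K$.*

  Proof: After renumbering, let $u_1,\dots,u_d$, with $d\ge0$, be a maximal subfamily that is linearly independent over $\mathbb Q$ modulo constants. Then, for every $j\in[\![D]\!]$,

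  $$u_j=c_j+\sum_{l=1}^dq_{j,l}u_l,\qquad c_j\in\mathbb R,\quad q_{j,l}\in\mathbb Q.\tag{10}$$

  Exponentiating shows that $\mathcal K$ is algebraic over $\mathbb R(K_1,\dots,K_d)$. Each $u_l=-w_l/\gamma$ is therefore algebraic over $\mathbb R(\gamma,K_1,\dots,K_d)$. If $d\ge1$, Theorem 3 shows that this last field has transcendence degree at least $d+1$. That is,

  $$\gamma,K_1,\dots,K_d\ \text{ are algebraically independent over }\mathbb R.\tag{11}$$

  If $d=0$, then $K$ is constant, so $\gamma$ is not, and (11) holds as well. In both cases, $\gamma\notin\mathcal K$.

  This proves (a), since $\gamma=\psi(K)$ along the arc would give $\gamma\in\mathcal K$ by the first step.

- *If $\varphi$ is as in (b) and $\varphi(K(s))=0$ for all $s$, then $\varphi(K(s)^t)=0$ for all $s$ and all $t>0$.*

  Proof: Multiplying (10) by $\gamma$ gives $c_j\gamma=-w_j+\sum_lq_{j,l}w_l\in\mathcal K$. Since $\gamma\notin\mathcal K$, every $c_j$ is zero. If $d=0$, then all entries of $K$ equal $1$ and there is nothing to prove.

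  Otherwise, $K=\mu(K_1,\dots,K_d)$, where $\mu_j(\xi):=\prod_l\xi_l^{q_{j,l}}$. The function $\varphi\circ\mu$ is semialgebraic and analytic on the connected open set $(0,\infty)^d$. If it were not identically zero, its zero set would be semialgebraic with empty interior, hence contained in the zero set of a nonzero polynomial. That polynomial would vanish at $(K_1,\dots,K_d)$, contrary to (11). So $\varphi\circ\mu\equiv0$. It remains to note that $K^t=\mu(K_1^t,\dots,K_d^t)$.

The last step shows that the arc cannot lie in the set described in (b), which proves (b). □

### A.3 The critical points are finite in number and, with the stated exceptions, regular

We now prove Theorem 2. We call $(\gamma,\theta)$ a *critical pair* if $\gamma$ is admissible and $\theta$ is a critical point of $f_\gamma+g_\tau$.

#### A.3.1 A critical point is a semialgebraic function of its kernels

Write $\mathbf K=(K,K')$ for an element of $(0,\infty)^{M\times N}\times(0,\infty)^{N\times N}$, and put $P:=\mathsf P(K)$ and $Q:=\mathsf P(K')$. Let $\Omega$ be the semialgebraic set on which $K'$ is symmetric and positive definite.

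For $\mathbf K\in\Omega$, the matrix $Q=\operatorname{diag}(a)K'\operatorname{diag}(b)$ is symmetric by uniqueness. Consequently,

$$Q_{n,n'}=\sqrt{Q_{n,n'}Q_{n',n}}=\sqrt{a_nb_n}\;K'_{n,n'}\sqrt{a_{n'}b_{n'}},$$

so $Q$ is positive definite. We may therefore define

$$T(\mathbf K):=\operatorname*{arg\,min}_{\vartheta\in\mathbb R^N}\big\{\vartheta^\top Q\vartheta-2y^\top P\vartheta+g_\tau(\vartheta)\big\},\qquad w(\mathbf K):=\big(C(T(\mathbf K)),\,C'(T(\mathbf K))\big).$$

Both maps are semialgebraic on $\Omega$, and neither involves $\gamma$. Let $\mathcal Z$ be the associated set in Lemma 2, with $D=MN+N^2$.

Given a critical pair $(\gamma,\theta)$, set $\mathbf K:=(e^{-C(\theta)/\gamma},e^{-C'(\theta)/\gamma})$. Then

$$K'=G_\gamma\odot\big(e^{-(\theta_n-\theta_{n'})^2/\gamma}\big)_{n,n'}.$$

The first factor is positive definite, and the second is positive semidefinite with unit diagonal. By the Schur product theorem, $\mathbf K\in\Omega$. By (3), the criticality of $\theta$ is exactly the optimality condition of the convex program that defines $T(\mathbf K)$. Hence $\theta=T(\mathbf K)$.

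It follows that $(\gamma,\theta)\mapsto(\gamma,\mathbf K)$ is an injection of the set of critical pairs into $\mathcal Z$. Lemma 2(a), applied with a constant function $\psi$, proves Theorem 2(i).

#### A.3.2 Only finitely many critical pairs are degenerate

Fix $V\in\mathcal V$ and a matrix $U$ whose columns form a basis of $V$. For $\mathbf K\in\Omega$, consider

$$-(2U^\top QU)^{-1}\,U^\top B(P,Q,T(\mathbf K))\,U.$$

Since $U^\top QU$ is positive definite, this matrix is similar to a symmetric one. Its eigenvalues $\psi_1(\mathbf K)\le\dots\le\psi_{\dim V}(\mathbf K)$ are therefore real, and they are semialgebraic functions of $\mathbf K$.

By (9), the Hessian at a critical pair is degenerate on $V$ if and only if $\det(2\gamma U^\top QU+U^\top BU)=0$. This means that $\gamma=\psi_j(\mathbf K)$ for some $j$. By Lemma 2(a), it happens for only finitely many critical pairs. As $\mathcal V$ is finite, Theorem 2(ii) follows.

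#### A.3.3 Only finitely many tight critical pairs violate strict complementarity when $\tau\notin\mathcal T_{M,N}$

Suppose that infinitely many tight critical pairs are not strictly complementary. We show that $\tau\in\mathcal T_{M,N}$.

Each such pair has a multiplier $\lambda$ and an index $i$ such that $\theta_i\in\{0,1\}$ and

$$i\in I:=\{n:\partial_nf_\gamma(\theta)+\lambda=0\}.$$

By (7), $\varepsilon_n:=\theta_n$ belongs to $\{0,1\}$ for every $n\notin I$, as it does for $n=i$. There are finitely many possible patterns $(I,i,\varepsilon)$, so infinitely many of the pairs share the same one. We fix that pattern.

Consider the following $N+1$ affine equations in $(\vartheta,\ell)\in\mathbb R^{N+1}$:

$$\begin{gathered}2(Q\vartheta-P^\top y)_n+\ell=0\quad(n\in I),\qquad\vartheta_n=\varepsilon_n\quad(n\notin I),\\ \ell=\tau\ \text{ (penalized case)}\qquad\text{or}\qquad\textstyle\sum_n\vartheta_n=\tau\ \text{ (constrained case)}.\end{gathered}\tag{12}$$

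Add the equation $\vartheta_i=\varepsilon_i$, and let $\Lambda(P,Q)$ be the determinant of the $(N+2)\times(N+2)$ augmented matrix of the resulting system. It is a polynomial in $(P,Q)$. By Lemma 1, the function

$$\varphi(\mathbf K):=\Lambda(\mathsf P(K),\mathsf P(K'))$$

is semialgebraic and analytic on the whole positive orthant.

At each of our pairs, $(\theta,\lambda)$ solves all $N+2$ equations, so $\varphi(\mathbf K)=0$. By Lemma 2(b), at least one of these pairs satisfies $\varphi(\mathbf K^t)=0$ for every $t>0$.

For that pair, $\mathbf K^t$ consists of the Gibbs kernels of the fixed costs $C(\theta)$ and $C'(\theta)$ with regularization $\gamma/t$. Let $t\to\infty$ and apply (OT2). The first plan converges to the center $\bar P$ of a face of $\Pi_{M,N}$. The second converges to $\mathrm{Id}/N$, because $C'(\theta)$ vanishes on its diagonal and, by admissibility, is positive elsewhere. Hence

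$$\Lambda(\bar P,\mathrm{Id}/N)=0.$$

Put $p:=N\bar P^\top y\in[0,1]^N$. At $(P,Q)=(\bar P,\mathrm{Id}/N)$, the equations of (12) indexed by $I$ read $\vartheta_n=p_n-N\ell/2$. Since $I\neq\emptyset$, the last equation of (12) then determines $\ell$. Thus (12) has an invertible coefficient matrix, and the vanishing of $\Lambda$ means that its unique solution also satisfies $\vartheta_i=\varepsilon_i$. In other words, $N\ell/2=p_i-\varepsilon_i$.

In the penalized case, $\tau=2(p_i-\varepsilon_i)/N$. Since $\tau>0$ and $p_i\le1$, we have $\varepsilon_i=0$ and $\tau=2p_i/N$. In the constrained case,

$$\tau=\Big(\varepsilon_i\operatorname{card}I+\sum_{n\notin I}\varepsilon_n\Big)+\sum_{n\in I}(p_n-p_i).$$

Either way, $\tau$ is one of the numbers (6). This proves Theorem 2(iii).

#### A.3.4 The bounds depend only on $(M,N)$

Regard $y$, $\tau$ and the squared dissimilarities as real parameters. In the case of Theorem 2(i), add $\gamma$ to this list. By (3), (7) and (9), admissibility, criticality, tightness, nondegeneracy and strict complementarity are definable conditions, jointly in these parameters and in $(\gamma,\theta)$. The finite sets obtained above are thus members of definable families that depend only on $(M,N)$ and on the form of $g_\tau$. Property (D2) completes the proof of Theorem 2.

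### A.4 The iterates converge at the announced rates

We now prove Theorem 1. The passage from a Łojasiewicz inequality to a rate follows Attouch and Bolte (2009) and Johnstone and Moulin (2016), with the Lyapunov function of Ochs et al. (2014). We give the details for completeness.

#### A.4.1 The Łojasiewicz exponent is $1/2$ at nondegenerate points

We use the classical inequality of Łojasiewicz (1963). If $\phi$ is real analytic near $\bar z$, then for some $q\in[1/2,1)$ and $c>0$, one has $|\phi(z)-\phi(\bar z)|^q\le c\|\nabla\phi(z)\|_2$ for all $z$ near $\bar z$.

**Lemma 3.** *For every $\bar\theta\in\Theta$, there are $q\in[1/2,1)$ and $c>0$ such that*

$$|F(\theta)-F(\bar\theta)|^q\le c\|s\|_2$$

*for all $\theta\in\Theta$ near $\bar\theta$ and all $s\in\partial F(\theta)$. If $\bar\theta$ is nondegenerate, one can take $q=1/2$.*

*Proof.* Write $F=\phi+\mathbf I\{\cdot\in\Theta\}$, where $\phi:=f_\gamma+\tau\langle\mathbf 1,\cdot\rangle$ in the penalized case and $\phi:=f_\gamma$ in the constrained case.

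Any $\theta\in\Theta\setminus\{\bar\theta\}$ close enough to $\bar\theta$ lies in the relative interior of a face that contains $\bar\theta$. The direction space $V$ of that face belongs to $\mathcal V$. The normal cone to $\Theta$ at $\theta$ is orthogonal to $V$, so

$$\|s\|_2\ge\|\pi_V\nabla\phi(\theta)\|_2,$$

where $\pi_V$ is the orthogonal projector onto $V$. The right-hand side is the norm of the gradient of the restriction of $\phi$ to $\bar\theta+V$. We apply the classical inequality to each of these finitely many restrictions and keep the largest exponent.

Now let $\bar\theta$ be nondegenerate. If $\pi_V\nabla\phi(\bar\theta)\ne0$, the exponent $1/2$ works on $\bar\theta+V$ by continuity. Otherwise, Taylor's formula and nondegeneracy give, on $\bar\theta+V$,

$$|\phi(\theta)-\phi(\bar\theta)|=O(\|\theta-\bar\theta\|_2^2)\qquad\text{and}\qquad\|\theta-\bar\theta\|_2=O(\|\pi_V\nabla\phi(\theta)\|_2).$$

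So the exponent $1/2$ works in this case too. □

#### A.4.2 Parts (i) and (ii) of Theorem 1 hold

Set $\Delta_k:=\|\theta^k-\theta^{k-1}\|_2$ and $\Sigma_k:=\Delta_k^2+\Delta_{k+1}^2$. Let $k\ge1$, so that $\theta^k$ and $\theta^{k+1}$ lie in $\Theta$. By (4),

$$\xi^{k+1}:=-\tfrac1\alpha(\theta^{k+1}-\theta^k)-\nabla f_\gamma(\theta^k)+\tfrac\beta\alpha(\theta^k-\theta^{k-1})\in\partial g_\tau(\theta^{k+1}).$$

The convexity of $g_\tau$ and the descent lemma for $f_\gamma$ yield

$$F(\theta^{k+1})\le F(\theta^k)-\big(\tfrac1\alpha-\tfrac L2\big)\Delta_{k+1}^2+\tfrac\beta{2\alpha}\Sigma_k.$$

Define $a:=\frac12\big(\frac{1-\beta}\alpha-\frac L2\big)$, which is positive by (5), and $H_k:=F(\theta^k)+\big(a+\frac\beta{2\alpha}\big)\Delta_k^2$. With $s^{k+1}:=\xi^{k+1}+\nabla f_\gamma(\theta^{k+1})\in\partial F(\theta^{k+1})$, we obtain

$$a\Sigma_k\le H_k-H_{k+1},\qquad\|s^{k+1}\|_2\le\big(L+\tfrac1\alpha\big)\Delta_{k+1}+\tfrac\beta\alpha\Delta_k.\tag{13}$$

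Thus $H_k$ decreases to a finite limit $H_\infty$, while $\Delta_k\to0$ and $s^k\to0$. Since $F$ is continuous on $\Theta$ and $\partial g_\tau$ has a closed graph, every cluster point of $(\theta^k)$ is critical and has value $H_\infty$.

The set of cluster points is compact, and the distance from $\theta^k$ to it tends to zero. Cover it by finitely many of the neighborhoods given by Lemma 3, and let $q$ be the largest of the corresponding exponents. For large $k$, we get $|F(\theta^{k+1})-H_\infty|^{2q}\le c^2\|s^{k+1}\|_2^2$. Put $e_k:=H_k-H_\infty\ge0$. Using (13), $2q\ge1$ and $\Delta_k\to0$, we find a constant $c'>0$ such that, for all large $k$,

$$e_{k+1}^{2q}\le c'(e_k-e_{k+1}).\tag{14}$$

Also, because the proximal map is nonexpansive,

$$\|r(\theta^k)\|_2\le\Delta_{k+1}+\beta\Delta_k.\tag{15}$$

- *The case $q=1/2$.* By (14), $e_{k+1}\le\varrho^2e_k$ for large $k$, with $\varrho^2:=c'/(1+c')$. By (13), $\Delta_k=O(\varrho^k)$. The sequence therefore converges to a point $\theta^\star$, and by (15), $\|\theta^k-\theta^\star\|_2+\|r(\theta^k)\|_2=O(\varrho^k)$.

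- *The case $q>1/2$.* If some $e_k$ vanishes, the sequence is eventually constant by (13). Otherwise, put $\nu:=2q-1\in(0,1)$ and let $k$ be large. If $e_{k+1}\ge e_k/2$, then (14) gives

  $$e_{k+1}^{-\nu}-e_k^{-\nu}\ge\nu e_k^{-2q}(e_k-e_{k+1})\ge\nu/(4c').$$

  If $e_{k+1}<e_k/2$, the same difference is at least $(2^\nu-1)e_1^{-\nu}$. Hence $e_k=O(k^{-1-2\kappa})$, where $1+2\kappa:=1/\nu>1$.

  By (13), $\sum_{j=k}^{2k-1}\Sigma_j\le e_k/a$. The Cauchy-Schwarz inequality then gives $\sum_{j=k}^{2k-1}\Delta_j=O(k^{-\kappa})$. Summing over dyadic blocks shows that $\theta^k$ converges to a point $\theta^\star$ at rate $O(k^{-\kappa})$. Moreover, $\min_{k\le j<2k}\Sigma_j=O(k^{-2-2\kappa})$, and (15) transfers this bound to the residual.

Together, the two cases prove (i).

Under the assumptions of (ii), every critical point is nondegenerate by Theorem 2(ii), so we may take $q=1/2$. By Theorem 2(i) there are finitely many critical points, so one constant $c$ in Lemma 3 serves them all. Then $c'$ and $\varrho$ do not depend on the starting points. This proves (ii).

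#### A.4.3 Part (iii) of Theorem 1 holds

Let $\lambda$ be a multiplier of $\theta^\star$. The optimality conditions of the proximal step give $\theta^{k+1}_n=\min\{1,\max\{0,z^k_n\}\}$, where

$$z^k_n:=\theta^k_n-\alpha\big(\partial_nf_\gamma(\theta^k)+\lambda_k\big)+\beta(\theta^k_n-\theta^{k-1}_n).$$

In the penalized case, $\lambda_k=\tau=\lambda$.

In the constrained case, $\lambda_k\ge0$ is a scalar that does not depend on $n$. Since $\tau=\|\theta^\star\|_1\le N$ and $\tau\notin\mathcal T_{M,N}$, the number $\tau$ is not an integer. So some coordinate $\theta^\star_j$ lies in $(0,1)$. For large $k$ we then have $\theta^{k+1}_j=z^k_j$, and hence $\lambda_k\to-\partial_jf_\gamma(\theta^\star)=\lambda$.

In both cases,

$$z^k_n\to\theta^\star_n-\alpha\big(\partial_nf_\gamma(\theta^\star)+\lambda\big).$$

By Theorem 2(iii), $\theta^\star$ is strictly complementary. The limit above is therefore negative if $\theta^\star_n=0$, larger than $1$ if $\theta^\star_n=1$, and in $(0,1)$ otherwise. For all large $k$, the coordinate $\theta^{k+1}_n$ is accordingly equal to $0$, equal to $1$, or in $(0,1)$. This completes the proof of Theorem 1. □
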